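# A Short Proof of the Phase Transition Behind Neural New-Physics Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A force that no Lagrangian can reproduce suggests that something is missing from our description of a system. The Neural New-Physics Detector (NNPhD) of Liu *et al.* looks for such forces by minimizing a recovery error plus $\lambda$ times the size of a black-box correction. Their main theorem identifies all minimizers and shows that the correction switches off abruptly at $\lambda=1$. We prove this theorem at full strength with one comparison that covers both phases: unless the more heavily weighted term of the loss is already zero, making it zero strictly lowers the loss. The only inequality about norms that we use is the triangle inequality, which we show is also implied by the theorem. We also give sharp error bounds for imperfect black boxes.

## I. Introduction

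When a theory fails to match observation, physicists usually fit it as well as they can and then study what is left over. Liu *et al.* [1] automated this practice by training two networks side by side: a Lagrangian Neural Network (LNN) [2] for the conservative force, and a universal approximator network (UAN) for the remainder. They proved that the UAN takes up the whole remainder when its penalty $\lambda$ is below 1, and none of it when $\lambda$ is above 1. The aim of this paper is to prove their theorem as simply as possible.

The only earlier proof we know of is in Appendix F of [1]. It uses the triangle inequality to build an auxiliary objective for each phase, minimizes that objective, and transfers the result back to the loss, by a different method in each phase. We keep the triangle inequality and dispense with the other steps.

Several older ideas are closely related. Decomposing dynamics so that the learned correction has minimal norm was studied by Yin *et al.* [3]. That an unsquared penalty can enforce a constraint exactly is the exact penalty principle of Eremin, Zangwill and Clarke [4, 5], and similar thresholds occur in variational regularization [6]. With the LNN frozen, the loss is a Fermat–Weber location problem with two sites. Our comparison is then the two-site case of the idea behind Witzgall's majority theorem [7], by which a site carrying at least half the weight is an optimal location. That idea is not ours. Our contribution is to observe that its strict form settles the joint optimization in both phases at once. None of these results is assumed below.

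Section II sets up the problem and explains the argument. Section III works out an example and describes what happens for other losses and imperfect networks. Appendix A contains the formal theorem and its complete proof.

## II. Method

### A. Notation

A system with coordinates $\mathbf q\in\mathbb R^n$ obeys $\ddot{\mathbf q}=f(\mathbf q,\dot{\mathbf q},t)$. As in [1], the force field $f$ and all network outputs lie in a normed vector space $(\mathcal F,\|\cdot\|)$. Fields at distance zero are regarded as equal. In training, a field $g$ is represented by its values at $N$ distinct samples $\mathbf z^{(i)}=(\mathbf q^{(i)},\dot{\mathbf q}^{(i)},t^{(i)})$, so that $\mathcal F=(\mathbb R^n)^N$, with norm

$$
\|g\|=\Big(\frac1N\sum_{i=1}^N\big|g(\mathbf z^{(i)})\big|^p\Big)^{1/p},\qquad p\ge1. \tag{1}
$$

Multiplying the norm by a positive constant changes no minimizer.

### B. The force decomposition and the NNPhD loss

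Let $\mathcal F_{\rm c}\subset\mathcal F$ consist of the fields generated by time-independent Lagrangians. Following [1], a *conservative component* $f_{\rm c}$ of $f$ is a point of $\mathcal F_{\rm c}$ nearest to $f$, and $f_{\rm n}=f-f_{\rm c}$ is the corresponding *non-conservative component*.

Write $f_{\rm c}^{NN}(w_{\rm c})$ and $f_{\rm n}^{NN}(w_{\rm n})$ for the outputs of the LNN and the UAN with parameters $w_{\rm c}$ and $w_{\rm n}$. The NNPhD loss of the pair $(w_{\rm c},w_{\rm n})$ is

$$
L=L_e+\lambda L_b,\qquad L_e=\|f-f_{\rm c}^{NN}-f_{\rm n}^{NN}\|,\qquad L_b=\|f_{\rm n}^{NN}\|. \tag{2}
$$

We denote the error of the LNN acting alone by

$$
R(w_{\rm c})=\|f-f_{\rm c}^{NN}(w_{\rm c})\|. \tag{3}
$$

### C. The phase transition

Which pairs minimize Eq. (2)? Here is the answer of Liu *et al.*, which Appendix A makes precise.

**Theorem 1 (informal) [1].** *If the LNN ranges over all conservative fields and the UAN over all continuous fields, then the optimal outputs are $(f_{\rm c},f_{\rm n})$ for $0<\lambda<1$ and $(f_{\rm c},0)$ for $\lambda>1$.*

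To see why, read the loss as the price of a trip with two legs,

$$
f_{\rm c}^{NN}\ \longrightarrow\ f_{\rm c}^{NN}+f_{\rm n}^{NN}\ \longrightarrow\ f .
$$

The first leg costs $\lambda$ per unit length and the second costs 1. The best plan is to cover the whole distance at the lower rate, from the nearest available starting point.

This picture explains two features of the theorem. (1) *Universal threshold*: the two rates cross at $\lambda=1$, whatever the force. (2) *No geometry needed*: we need only compare trips with the same starting point to rule out the expensive leg, so it does not matter that $\mathcal F_{\rm c}$ is nonlinear.

Table I compares the resulting proof with the original.

| | Proof in [1] | Appendix A |
|---|---|---|
| The two phases | two different arguments | one argument |
| Auxiliary objectives with a remainder term | one per phase | none |
| Transfer back to $L$ for $\lambda>1$ | two set inclusions and an equality of minima | not needed |
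| Transfer back to $L$ for $\lambda<1$ | nested minimization | not needed |
| Existence of a best LNN fit | used implicitly | not used |
| Displayed formulas | 11 | 1 |

TABLE I. The two proofs of the theorem for general norms.

## III. Results from examples and extensions

### A. A damped oscillator

Take $f=-q-\gamma\dot q$ with $\gamma>0$, and use the $L_2$ norm with $q$ and $\dot q$ independent standard Gaussians. Let $f_{\rm c}^{NN}=-kq$ and $f_{\rm n}^{NN}=-aq-b\dot q$. This UAN can output zero and every residual $f-f_{\rm c}^{NN}$, which is all that the formal theorem requires.

Since $R=\sqrt{(k-1)^2+\gamma^2}$, both phases have $k=1$. The optimal UAN has $(a,b)=(0,\gamma)$ for $\lambda<1$ and $(a,b)=(0,0)$ for $\lambda>1$. Friction thus appears as a jump in $L_e$ from $0$ to $\gamma$.

### B. What the transition depends on

**Dependence on the loss.** If both norms in this example are squared, the loss becomes

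$$
(k+a-1)^2+(b-\gamma)^2+\lambda(a^2+b^2).
$$

Its minimizer is $k=1$, $a=0$, $b=\gamma/(1+\lambda)$, which has no jump. This agrees with the smooth behavior found numerically in [1] for mean squared error. Appendix B gives the general rule: Theorem 1 holds for a measure of size exactly when that measure obeys the triangle inequality. It therefore holds for $\|g\|^\alpha$ with $0<\alpha\le1$ and for $\min(\|g\|,1)$, and fails for $\|g\|^2$.

**Dependence on the black box.** The phase $\lambda>1$ only requires that the UAN can output zero. For $\lambda<1$, suppose the UAN can match each residual to within $\varepsilon$. Appendix C shows that, at any minimizer, the LNN error $R$ exceeds its infimum by at most $(1+\lambda)\varepsilon/\lambda$, and that this bound is sharp. Its growth as $\lambda\to0$ is consistent with the poorer decompositions reported in [1] at very small $\lambda$.

## IV. Conclusion

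We have shown that both phases of the NNPhD theorem follow from a single strict comparison between pairs that share their LNN. The argument assumes nothing about the LNN, and asks of the UAN only that it can cancel the more heavily weighted term of the loss. Like the original theorem, it concerns global minimizers and does not address whether training finds them.

## Appendix A: Theorem 1 (formal)

**Theorem 1.** *Let $\mathcal F$ be a normed space, let $f\in\mathcal F$, and let $f_{\rm c}^{NN}$ and $f_{\rm n}^{NN}$ be arbitrary maps from nonempty parameter sets into $\mathcal F$. Define $L$ and $R$ by Eqs. (2) and (3).*

*(1) If $\lambda>1$ and the UAN can output $0$, then*

$$
\arg\min L=\big\{(w_{\rm c},w_{\rm n}):\ w_{\rm c}\in\arg\min R,\ \ f_{\rm n}^{NN}(w_{\rm n})=0\big\}.
$$

*(2) If $0<\lambda<1$ and the UAN can output $f-f_{\rm c}^{NN}(w_{\rm c})$ for every $w_{\rm c}$, then*

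$$
\arg\min L=\big\{(w_{\rm c},w_{\rm n}):\ w_{\rm c}\in\arg\min R,\ \ f_{\rm n}^{NN}(w_{\rm n})=f-f_{\rm c}^{NN}(w_{\rm c})\big\}.
$$

*Proof.* Let $m=\min(1,\lambda)$. Call a pair *pure* if the more heavily weighted term of $L=L_e+\lambda L_b$ vanishes. In both parts, this is the stated condition on $f_{\rm n}^{NN}$, and the hypothesis says that every $w_{\rm c}$ belongs to a pure pair.

For a pure pair, the remaining norm equals $R(w_{\rm c})$ and has weight $m$, so $L=mR(w_{\rm c})$. For any other pair, lowering the heavier weight to $m$ and then applying the triangle inequality gives

$$
L\;>\;m\,(L_e+L_b)\;\ge\;m\,R(w_{\rm c}),
$$

so it is strictly worse than a pure pair with the same $w_{\rm c}$. Hence the minimizers of $L$ are exactly the pure pairs whose $w_{\rm c}$ minimizes $R$. ∎

The proof does not assume that $R$ attains its infimum. If it does not, both sides of each identity are empty. All three forms of the theorem in [1] are special cases:

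* **Finite samples (Theorem 1 of [1]).** Use the norm in Eq. (1). A UAN that interpolates arbitrary values at the samples can output zero and every residual. Equality in $\mathcal F$ means equality at every sample.
* **General norms (Theorem 2 of [1]).** Let $\mathcal F$ be the space of continuous fields with the given norm. The UAN is assumed there to represent every element of $\mathcal F$, so both hypotheses hold.
* **The informal statement.** If in addition the LNN ranges over $\mathcal F_{\rm c}$, then $w_{\rm c}$ minimizes $R$ exactly when $f_{\rm c}^{NN}(w_{\rm c})$ is a conservative component of $f$.

## Appendix B: The triangle inequality is necessary

This appendix and the next are not needed for Theorem 1. We first show that the property of norms on which its proof rests cannot be dropped.

**Theorem 2.** *Let $\mathcal F$ be a vector space and let $\rho:\mathcal F\to[0,\infty)$ vanish exactly at $0$. Theorem 1 holds with $\rho$ in place of the norm if and only if $\rho(u+v)\le\rho(u)+\rho(v)$ for all $u,v\in\mathcal F$. Either part of Theorem 1 alone implies this inequality.*

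*Proof.* If the inequality holds, the proof in Appendix A applies word for word.

Conversely, take $f=u+v$, an LNN that outputs only $0$, and a UAN that ranges over $\mathcal F$. The UAN output that Theorem 1 declares optimal has loss $\min(1,\lambda)\rho(u+v)$. Comparing it with the output $v$ gives

$$
\min(1,\lambda)\,\rho(u+v)\le\rho(u)+\lambda\rho(v).
$$

Now let $\lambda\to1$ from either side. ∎

## Appendix C: Imperfect black boxes

Corollary 2.1 of [1] treats a UAN that can output zero but only approximates other fields. For $\lambda>1$, Theorem 1(1) already covers this case. For $\lambda<1$, the estimates used in [1] condense to the following.

**Theorem 3.** *With the notation of Theorem 1, let $0<\lambda<1$ and $R_*=\inf R$. Suppose every $w_{\rm c}$ belongs to a pair with $L_e\le\varepsilon$. Then every minimizer of $L$ satisfies*

$$
L_e\le\frac{1+\lambda}{1-\lambda}\,\varepsilon,\qquad R-R_*\le\frac{1+\lambda}{\lambda}\,\varepsilon .
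$$

*Neither constant can be improved.*

*Proof.* The triangle inequality gives $|L_b-R|\le L_e$, so every pair satisfies

$$
\lambda R+(1-\lambda)L_e\;\le\;L\;\le\;\lambda R+(1+\lambda)L_e. \tag{C1}
$$

The upper bound and the hypothesis give $\inf L\le\lambda R_*+(1+\lambda)\varepsilon$. At a minimizer, the lower bound then gives

$$
\lambda(R-R_*)+(1-\lambda)L_e\le(1+\lambda)\varepsilon .
$$

Both terms on the left are nonnegative, which proves both bounds.

For sharpness, take $\mathcal F=\mathbb R^2$ with norm $|x|+|y|$, fix $\varepsilon>0$, and set $d=(1+\lambda)\varepsilon/(1-\lambda)$. Let the UAN range over $\{0\}\cup\{(x,y):|y|\ge\varepsilon\}$, which comes within $\varepsilon$ of every point. Let the LNN have two outputs, leaving residuals $(d,0)$ and $(0,d/\lambda)$, so that $R_*=d$.

* For the residual $(d,0)$, the UAN output $0$ has loss $d$. Any other output $(x,y)$ has loss $|d-x|+\lambda|x|+(1+\lambda)|y|\ge\lambda d+(1+\lambda)\varepsilon=d$.
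* For the residual $(0,d/\lambda)$, Eq. (C1) gives $L\ge d$. The UAN output $(0,d/\lambda)$ attains this value, and is allowed because $d/\lambda\ge\varepsilon$.

Both exhibited pairs are therefore minimizers. The first has $L_e=(1+\lambda)\varepsilon/(1-\lambda)$, and the second has $R-R_*=d/\lambda-d=(1+\lambda)\varepsilon/\lambda$. ∎

The first bound agrees with Corollary 2.1 of [1]. The second is stated there as $(1+\lambda)\varepsilon$, and the example shows that the extra factor $1/\lambda$ is needed for general model classes. This does not affect the main theorem of [1].
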